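\documentclass[envcountsame]{llncs}
\usepackage{amsmath,amssymb}
\usepackage[T1]{fontenc}

\spnewtheorem{prop}[theorem]{Prop}{\bfseries}{\rmfamily}
\spnewtheorem{thm}[theorem]{Theorem}{\bfseries}{\rmfamily}
\spnewtheorem{ass}[theorem]{Assumption}{\bfseries}{\rmfamily}

\newcommand{\FV}{\mathsf{FV}}
\newcommand{\BV}{\mathsf{BV}}
\newcommand{\VAR}{\mathsf{VAR}}
\newcommand{\OP}{\mathsf{OP}}
\newcommand{\ABS}{\mathsf{ABS}}
\newcommand{\App}{\mathsf{App}}
\newcommand{\Lam}{\mathsf{Lam}}
\newcommand{\sem}{\mathsf{sem}}
\newcommand{\ty}[1]{\mathbf{#1}}
\newcommand{\ab}[1]{\langle #1\rangle}
\newcommand{\cl}[1]{\overline{#1}}
\newcommand{\fr}{\mathrel{\#}}
\newcommand{\al}{\equiv_\alpha}
\newcommand{\Lra}{\Longrightarrow}
\newcommand{\la}{\leftarrow}

\begin{document}

\title{A Short Proof of Substitution-Aware Recursion\\ for Syntax with Bindings}
\author{Claude}
\date{Autonomous unpublished manuscript}
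\institute{}
\maketitle

\begin{abstract}
We give a short proof of Gheri and Popescu's theorem that terms modulo
alpha-equivalence form the initial freshness-substitution model. The setting is
theirs: terms are well founded, each abstraction binds one variable, and
constructors have fewer than $\kappa$ inputs, where the number $\kappa$ of
variables of each sort is an infinite regular cardinal. The proof renames inner
binders before outer ones, so that only textual replacement has to be compared
with the substitution of a model. Preservation of freshness, preservation of
substitution and invariance under alpha then follow one after another, with no
simultaneous induction. No prior theory of alpha-equivalence or capture-avoiding
substitution is assumed.
\end{abstract}

\section{Introduction}

Terms with bindings are identified up to the names of their bound variables, so
recursive equations on them need not define a function. A recursion principle
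gives conditions under which they do. In the principle of Popescu and Gunter
\cite{PG}, the target carries its own notions of freshness and substitution,
subject to a few laws, and the function obtained respects both notions. Gheri
and Popescu \cite[\S4.2]{GP} extended this from the $\lambda$-calculus to a
general, possibly infinitely branching syntax. Their initiality theorem is the
main definition principle of their theory and the source of their theorem on
semantic interpretation. Its proof is part of an Isabelle development
\cite{AFP,GPjournal}, on top of a large theory of alpha-equivalence and
substitution.

Here we prove the theorem directly from the definition of raw syntax, under the
same assumption: branching is bounded strictly by the infinite regular cardinal
of the variables. We prove both of its halves, that terms form a model and that
this model is initial. The laws of the target are used only in two successive
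structural inductions and one further equation. Applying the same argument to
one concrete model of trees shows that alpha-equivalence is a congruence and
that substitution is well defined on its classes.

Section~\ref{sec-design} explains the idea on an example.
Section~\ref{sec-terms} fixes the definitions and states the theorem, and
Section~\ref{sec-proof} contains the whole proof. Semantic interpretation and
many-sorted recursion are derived in Section~\ref{sec-cons}.
Section~\ref{sec-rel} compares the proof with earlier ones and credits its
ingredients.

\section{Design of the Proof}\label{sec-design}

We illustrate the difficulty and its solution on the $\lambda$-calculus, writing
$\ab{x}X$ for the raw abstraction that binds $x$ in $X$.

\subsection{A Circularity}

Any model $M$ has an evaluation map $h$ from raw terms to $M$. We want $h$ to be
invariant under alpha-equivalence. The law for renaming a binder in $M$ is
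phrased with the substitution of $M$, so we first need $h$ to commute with
substitution. But capture-avoiding substitution renames binders, and so this in
turn needs invariance under alpha. One can break the circle by proving the two
properties together, by induction on a measure of the term.

\subsection{Renaming from the Inside}

There is no circle when the binders of $X$ differ from both $x$ and $y$.
Substituting $y$ for $x$ in $X$ is then textual replacement, and $h$ commutes
with it by structural induction. If $y$ is also not free in $X$, it follows that
renaming $x$ to $y$ in $\ab{x}X$ does not change the value of $h$. We call such
a renaming \emph{clean}.

Clean renamings suffice, since inner binders can be moved out of the way and
brought back afterwards. For example, each step below is clean:
\begin{align*}
\ab{x}\,\App\;x\;(\Lam\,\ab{x}x)
&\;\approx\; \ab{x}\,\App\;x\;(\Lam\,\ab{z}z)\\
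&\;\approx\; \ab{y}\,\App\;y\;(\Lam\,\ab{z}z)
\;\approx\; \ab{y}\,\App\;y\;(\Lam\,\ab{y}y).
\end{align*}
This is a fact about raw syntax, and its proof mentions neither models nor
substitution.

\section{Terms with Bindings and Their Models}\label{sec-terms}

We recall from \cite{GP} the quasiterms (\ref{sub-quasi}), the terms
(\ref{sub-alpha}) and the models (\ref{sub-models}). To lighten the notation, we
make the varsort part of the variable and merge the free and bound inputs of an
operation into one family.

\subsection{Good Quasiterms}\label{sub-quasi}

Fix sets $\ty{var}$, $\ty{varsort}$, $\ty{opsym}$, $\ty{index}$ and
$\ty{bindex}$. We use the axiom of choice freely.

\begin{ass}\label{ass-reg}
$\kappa=|\ty{var}|$ is an infinite regular cardinal.
\end{ass}

A set is \emph{small} if it has fewer than $\kappa$ elements. A \emph{variable}
$x,y,z$ is an element of $\ty{varsort}\times\ty{var}$, and its first component
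is its \emph{varsort}. Outside any small set there are variables of every
varsort. The \emph{good quasiterms} $X,Y$ and \emph{good quasiabstractions} $A$
are freely generated by
\[
X \;::=\; x \;\mid\; \delta(E_i)_{i\in I}
\qquad\qquad
A \;::=\; \ab{x}X .
\]
Here $\delta\in\ty{opsym}$, the set $I\subseteq\ty{index}\uplus\ty{bindex}$ is
small, and $E_i$ is a good quasiterm for $i\in\ty{index}$ and a good
quasiabstraction for $i\in\ty{bindex}$.

An \emph{expression} $E$ is an item of either kind. It is a well-founded tree
made of variable nodes, operation nodes and binder nodes, so it has an ordinal
height. We reserve the word \emph{leaf} for variable nodes. We write $\FV(E)$
for the set of free variables of $E$, and $\BV(E)$ for the set of variables at
its binder nodes. Every variable occurring in $E$ belongs to one of these sets.
Both are small, by induction and regularity.

Two operations act on expressions with no regard to binding:
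\begin{itemize}
\item \emph{Swapping}: $E[y\wedge x]$ exchanges $x$ and $y$ everywhere, including
at binder nodes. It preserves height. Swapped variables are always understood to
have the same varsort.
\item \emph{Grafting}: $E\{Y/y\}$ replaces every leaf $y$ by $Y$. The graft is
\emph{safe} if $\BV(E)$ is disjoint from $\{y\}\cup\FV(Y)$.
\end{itemize}

\subsection{Alpha-Equivalence and Terms}\label{sub-alpha}

The relation $\al$ is defined by recursion on height, as in \cite[Fig.~1]{GP}.
It never relates expressions with different kinds of root, and:
\begin{itemize}
\item $x\al x'$ iff $x=x'$;
\item $\delta(E_i)_{i\in I}\al\delta'(E'_i)_{i\in I'}$ iff $\delta=\delta'$,
$I=I'$ and $E_i\al E'_i$ for all $i$;
\item $\ab{x}X\al\ab{x'}X'$ iff $x$ and $x'$ have the same varsort and
$X[y\wedge x]\al X'[y\wedge x']$ for some
$y\notin\{x,x'\}\cup\FV(X)\cup\FV(X')$.
\end{itemize}
Quasiterms that are not good also exist in \cite{GP}. We can ignore them: the
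theorem says nothing about them, and $\al$ only relates trees of the same shape.

The \emph{(good) terms and abstractions} are the $\al$-classes $\cl{E}$. The
constructors act on representatives, $x$ is \emph{fresh} for $\cl{E}$ if
$x\notin\FV(E)$, and \emph{substitution} is given by
\begin{equation}\label{eq-subst}
\cl{E}\,[\cl{Y}/y] \;=\; \cl{E\{Y/y\}}
\qquad\text{whenever the graft is safe.}
\end{equation}
We do not assume that $\al$ is an equivalence or that these operations are well
defined. Both claims are part of Theorem~\ref{th-main}. Section~\ref{sub-end}
also checks that (\ref{eq-subst}) agrees with the definition that picks fresh
variables recursively.

\subsection{Freshness-Substitution Models}\label{sub-models}

A \emph{freshness-substitution (FS) model} has two carriers, $\ty{T}$ and
$\ty{A}$. We let $s,t$ range over $\ty{T}$ and $m$ over either carrier. The
model has:
\begin{itemize}
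\item constructors $\VAR\,x\in\ty{T}$, $\OP\,\delta\,(m_i)_{i\in I}\in\ty{T}$ and
$\ABS\,x\,s\in\ty{A}$, where $I$ is small and $m_i$ lies in $\ty{T}$ for
$i\in\ty{index}$ and in $\ty{A}$ for $i\in\ty{bindex}$;
\item a freshness relation $x\fr m$;
\item a substitution operator $m[t/y]$, with values in the carrier of $m$.
\end{itemize}
These obey the following laws, where $x$ and $y$ have the same varsort in (R):
\[
\begin{array}{l@{\quad}l}
\text{(F1)} & y\neq x \;\Lra\; y\fr\VAR\,x\\[1pt]
\text{(F2)} & (\forall i\in I.\ y\fr m_i) \;\Lra\; y\fr\OP\,\delta\,(m_i)_{i\in I}\\[1pt]
\text{(F3)} & y=x \,\vee\, y\fr s \;\Lra\; y\fr\ABS\,x\,s\\[3pt]
\text{(S1)} & (\VAR\,x)[t/y] = (\text{if $x=y$ then $t$ else $\VAR\,x$})\\[1pt]
\text{(S2)} & (\OP\,\delta\,(m_i)_{i\in I})[t/y] = \OP\,\delta\,(m_i[t/y])_{i\in I}\\[1pt]
\text{(S3)} & x\neq y \,\wedge\, x\fr t \;\Lra\; (\ABS\,x\,s)[t/y]=\ABS\,x\,(s[t/y])\\[3pt]
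\text{(R)}  & y\fr s \;\Lra\; \ABS\,x\,s=\ABS\,y\,(s[\VAR\,y/x])
\end{array}
\]
The definition in \cite{GP} lists one more law, for $x,x',y$ of one varsort: if
$y\notin\{x,x'\}$ is fresh for $s$ and $s'$, and $s[\VAR\,y/x]=s'[\VAR\,y/x']$,
then $\ABS\,x\,s=\ABS\,x'\,s'$. This follows by applying (R) to both sides, so
the models are the same. A map between models consists of one function for each
carrier, and we denote both functions by the same letter.

\begin{thm}[Gheri and Popescu]\label{th-main}
Under Assumption~\ref{ass-reg}, the good terms and abstractions form the initial
FS model. In detail:
\begin{enumerate}
\item[(1)] The relation $\al$ is an equivalence. The constructors, freshness and
substitution are well defined on its classes and satisfy the FS laws.
\item[(2)] For each FS model, exactly one map $f$ from good terms and
abstractions to the model commutes with the constructors. This map also satisfies
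\[
x\notin\FV(E)\;\Lra\; x\fr f(\cl{E}),
\qquad
f(\cl{E}\,[\cl{Y}/y])=f(\cl{E})\,[f(\cl{Y})/y].
\]
\end{enumerate}
\end{thm}

\section{Proof of the Recursion Principle}\label{sec-proof}

We show that clean renamings generate every alpha-conversion (\ref{sub-clean})
and that evaluation in any model respects them (\ref{sub-eval}). One concrete
model identifies nothing more (\ref{sub-trees}), and the theorem follows
(\ref{sub-end}).

\subsection{Clean Renamings}\label{sub-clean}

A \emph{congruence} is an equivalence relation, on quasiterms and on
quasiabstractions, that is preserved by the constructors. For $\delta$, this
means that all inputs may be replaced by related ones at once. Let $\approx$ be
the least congruence containing the \emph{clean renamings}
\[
\ab{x}X \;\approx\; \ab{y}(X[y\wedge x])
\qquad\text{where } y\notin\FV(X) \text{ and } x,y\notin\BV(X).
\]
The two sides of a clean renaming have the same free variables, and applying a
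swap to both sides gives another clean renaming. Hence
\begin{equation}\label{eq-inv}
E\approx E' \;\Lra\; \FV(E)=\FV(E') \ \text{ and }\
E[y\wedge x]\approx E'[y\wedge x],
\end{equation}
because each of the two conclusions defines a congruence containing the clean
renamings.

\begin{prop}\label{p-clean}
The following hold:
\begin{enumerate}
\item[(1)] For every $E$ and every small set $S$ of variables, some $E'\approx E$
has $\BV(E')\cap S=\emptyset$.
\item[(2)] If $y\notin\FV(X)$, then $\ab{x}X\approx\ab{y}(X[y\wedge x])$.
\item[(3)] If $E\al E'$, then $E\approx E'$.
\end{enumerate}
\end{prop}

\begin{proof}
(1) We use structural induction on $E$, for all $S$. A variable needs no change.
For an operation, apply the induction hypothesis to every input. For $\ab{x}X$,
the hypothesis gives $X'\approx X$ with $\BV(X')$ disjoint from $S\cup\{x\}$.
Choose $y$ of the varsort of $x$ outside $S\cup\FV(X')\cup\BV(X')$. Then
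\[
\ab{x}X\;\approx\;\ab{x}X'\;\approx\;\ab{y}(X'[y\wedge x]),
\]
the second step being clean. The binders of the result form the set
$\{y\}\cup\BV(X')$, which is disjoint from $S$.

(2) By (1), choose $X'\approx X$ with $x,y\notin\BV(X')$. By (\ref{eq-inv}), we
have $y\notin\FV(X')$ and $X'[y\wedge x]\approx X[y\wedge x]$. So
\[
\ab{x}X\;\approx\;\ab{x}X'\;\approx\;\ab{y}(X'[y\wedge x])
\;\approx\;\ab{y}(X[y\wedge x]),
\]
the middle step being clean.

(3) We use induction on the height of $E$. Variables and operations are
immediate. If $\ab{x}X\al\ab{x'}X'$ with witness $y$, then
\[
\ab{x}X\;\approx\;\ab{y}(X[y\wedge x])\;\approx\;\ab{y}(X'[y\wedge x'])
\;\approx\;\ab{x'}X'
\]
by (2), the induction hypothesis, and (2) again. \qed
\end{proof}

\subsection{Evaluation in a Model}\label{sub-eval}

Expressions are freely generated, so every FS model has an \emph{evaluation}
map $h$:
\[
h(x)=\VAR\,x,\quad
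h(\delta(E_i)_{i\in I})=\OP\,\delta\,(h(E_i))_{i\in I},\quad
h(\ab{x}X)=\ABS\,x\,h(X).
\]

\begin{prop}\label{p-eval}
In every FS model:
\begin{enumerate}
\item[(1)] If $x\notin\FV(E)$, then $x\fr h(E)$.
\item[(2)] If the graft $E\{Y/y\}$ is safe, then $h(E\{Y/y\})=h(E)[h(Y)/y]$.
\item[(3)] If $E\approx E'$, then $h(E)=h(E')$.
\end{enumerate}
\end{prop}

\begin{proof}
(1) This is a structural induction on $E$, whose three cases are (F1)--(F3).

(2) We use structural induction on $E$. The variable and operation cases are
(S1) and (S2). For $E=\ab{x}X$, safety gives $x\neq y$ and $x\notin\FV(Y)$, so
$x\fr h(Y)$ by (1). The induction hypothesis and (S3) then give
\[
h(\ab{x}(X\{Y/y\}))=\ABS\,x\,(h(X)[h(Y)/y])=(\ABS\,x\,h(X))[h(Y)/y].
\]

(3) Having the same value under $h$ is a congruence, so it suffices to treat a
clean renaming. There, $y$ does not occur in $X$, and $x$ occurs only at leaves.
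Hence $X[y\wedge x]=X\{y/x\}$, and this graft is safe. Also $y\fr h(X)$ by (1).
By (2) and (R),
\[
h(\ab{y}(X[y\wedge x]))=\ABS\,y\,(h(X)[\VAR\,y/x])=\ABS\,x\,h(X),
\]
which is $h(\ab{x}X)$. \qed
\end{proof}

A reader who grants part (1) of Theorem~\ref{th-main} now has all that is needed
for part (2). The next subsection serves only to prove part (1).

\subsection{The Model of Linked Trees}\label{sub-trees}

A \emph{linked tree} has the shape of an expression, with two changes to the
labels. A binder node carries only a varsort. A leaf carries either a variable
or a \emph{link} to a binder node above it in the same tree. We record a link as
the number of binder nodes strictly between its two ends, so links are
unaffected when a tree is placed inside a larger one. Let $\ty{A}$ consist of
the linked trees whose root is a binder node, and $\ty{T}$ of the others. Define:
\begin{itemize}
\item $\VAR\,x$ is the single leaf $x$;
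\item $\OP\,\delta\,(m_i)_{i\in I}$ places the trees $m_i$ under a new root
$\delta$;
\item $\ABS\,x\,s$ places $s$ under a new binder node carrying the varsort of
$x$, and turns every leaf $x$ into a link to that node;
\item $x\fr m$ means that no leaf of $m$ carries $x$;
\item $m[t/y]$ replaces every leaf $y$ of $m$ by a copy of $t$.
\end{itemize}

This is an FS model. Laws (F1)--(F3), (S1) and (S2) restate the definitions.
In (S3), the leaves $x$ of $s$ are distinct from its leaves $y$, and $t$ has no
leaf $x$. So both sides arise from $s$ by linking the leaves $x$ to a new root
and replacing the leaves $y$ by unchanged copies of $t$. In (R), $s$ has no leaf
$y$, so the leaves $y$ of $s[\VAR\,y/x]$ sit exactly where $s$ has leaves $x$.
Both sides link these positions to a new root of the same varsort, and change
nothing else.

Write $n$ for evaluation in this model. By structural induction, the variables
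on the leaves of $n(E)$ are exactly those in $\FV(E)$. Moreover, for fixed $y$,
the map $s\mapsto\ABS\,y\,s$ is injective: to recover $s$, label with $y$ the
leaves linked to the root and delete the root.

\begin{prop}\label{p-kernel}
The statements $E\al E'$, $E\approx E'$ and $n(E)=n(E')$ are equivalent.
\end{prop}

\begin{proof}
The first implies the second by Prop.~\ref{p-clean}(3), and the second implies
the third by Prop.~\ref{p-eval}(3). Assume $n(E)=n(E')$. We prove $E\al E'$ by
induction on the height of $E$. The roots of $E$ and $E'$ are of the same kind.
If they are variables, they are equal. If they are operations, the symbols and
index sets agree, and the induction hypothesis applies to each pair of inputs.

Otherwise $E=\ab{x}X$ and $E'=\ab{x'}X'$, with $x$ and $x'$ of the same varsort.
Choose $y$ of that varsort outside $\{x,x'\}\cup\FV(X)\cup\FV(X')$. By
Props.~\ref{p-clean}(2) and~\ref{p-eval}(3),
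\[
\ABS\,y\;n(X[y\wedge x]) \;=\; n(E) \;=\; n(E') \;=\; \ABS\,y\;n(X'[y\wedge x']).
\]
Injectivity gives $n(X[y\wedge x])=n(X'[y\wedge x'])$. By the induction
hypothesis, $X[y\wedge x]\al X'[y\wedge x']$, so $y$ witnesses $E\al E'$. \qed
\end{proof}

\subsection{Initiality}\label{sub-end}

\begin{proof}[of Theorem~\ref{th-main}]
(1) By Prop.~\ref{p-kernel}, $\al$ is the congruence $\approx$. So the
constructors are well defined on classes, and by (\ref{eq-inv}) so is freshness.
The map $\cl{E}\mapsto n(E)$ is injective, commutes with the constructors, and
both preserves and reflects freshness.

Given $Y$ and $y$, Prop.~\ref{p-clean}(1) provides in every class a
representative $E$ for which $E\{Y/y\}$ is safe. For any such representative,
Prop.~\ref{p-eval}(2) gives
\[
n(E\{Y/y\})=n(E)[n(Y)/y].
\]
The right-hand side depends only on $\cl{E}$, $\cl{Y}$ and $y$. By
Prop.~\ref{p-kernel}, so does the class of $E\{Y/y\}$. Thus (\ref{eq-subst})
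defines a total operation, and our injection commutes with it. The terms and
abstractions are therefore isomorphic to a substructure of the linked trees.
They inherit the FS laws, which are universal statements.

(2) Let $h$ be evaluation in the given model. By structural induction, a map $f$
that commutes with the constructors must satisfy $f(\cl{E})=h(E)$. Conversely,
this equation defines a map by Props.~\ref{p-clean}(3) and~\ref{p-eval}(3). The
map commutes with the constructors because $h$ does, and it preserves freshness
by Prop.~\ref{p-eval}(1). For substitution, choose the representative $E$ so that
the graft is safe. Then (\ref{eq-subst}) and Prop.~\ref{p-eval}(2) give
\[
f(\cl{E}\,[\cl{Y}/y])=h(E\{Y/y\})=h(E)[h(Y)/y]=f(\cl{E})\,[f(\cl{Y})/y],
\]
as required. \qed
\end{proof}

In \cite{GP}, substitution is first defined on quasiterms, by picking fresh
variables. Such a procedure behaves like grafting at leaves and operation nodes.
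At an abstraction, it passes to an alpha-equivalent one of the same height whose
binder lies outside $\{y\}\cup\FV(Y)$, and continues in the body. Whichever
variables it picks, its result on $E$ belongs to the class
$\cl{E}\,[\cl{Y}/y]$. This follows by induction on height, the three cases being
the laws (S1)--(S3) just proved for terms. So the two definitions give the same
operator.

\section{Interpreting and Sorting the Terms}\label{sec-cons}

We now recover two further forms of the principle given in \cite{GP}: semantic
interpretation (\ref{sub-sem}) and many-sorted recursion (\ref{sub-sort}).
Assumption~\ref{ass-reg} remains in force.

\subsection{Semantic Interpretation}\label{sub-sem}

A \emph{semantic domain} has carriers $\ty{Dt}$ and $\ty{Da}$, an operation
$\mathsf{op}$ typed like $\OP$, and one function
$(\ty{Dt}\to\ty{Dt})\to\ty{Da}$ for each varsort. We write $\mathsf{abs}_x$ for
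the function attached to the varsort of $x$. A \emph{valuation} $\rho$ maps
variables to $\ty{Dt}$.

\begin{thm}\label{th-sem}
In every semantic domain, the good terms and abstractions have an interpretation
$\sem$ such that $\sem\,\cl{E}\,\rho$ is unchanged by updating $\rho$ at a
variable fresh for $\cl{E}$, and
\begin{align*}
\sem\;\cl{x}\;\rho &= \rho\,x,\\
\sem\;\cl{\delta(E_i)_{i\in I}}\;\rho
  &= \mathsf{op}\,\delta\,(\sem\,\cl{E_i}\,\rho)_{i\in I},\\
\sem\;\cl{\ab{x}X}\;\rho
  &= \mathsf{abs}_x(\lambda d.\ \sem\,\cl{X}\,(\rho[x\la d])),\\
\sem\,(\cl{E}\,[\cl{Y}/y])\;\rho
  &= \sem\,\cl{E}\,(\rho[y\la\sem\,\cl{Y}\,\rho]).
\end{align*}
\end{thm}

\begin{proof}
As in \cite{GP}, we apply Theorem~\ref{th-main} to the functions from valuations
to $\ty{Dt}$ and to $\ty{Da}$. The first three equations prescribe the
constructors. Put $m[t/y]=\lambda\rho.\ m(\rho[y\la t\rho])$, and let $x\fr m$
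mean that $m\rho$ is never changed by updating $\rho$ at $x$. Laws (F1)--(F3),
(S1) and (S2) are immediate. For (S3) and (R) we need, respectively,
\begin{align*}
s(\rho[y\la t\rho][x\la d]) &= s(\rho[x\la d][y\la t(\rho[x\la d])]),\\
s(\rho[x\la d]) &= s(\rho[y\la d][x\la d]).
\end{align*}
The first holds when $x\neq y$ and $x\fr t$, and the second when $y\fr s$. \qed
\end{proof}

\subsection{Many-Sorted Recursion}\label{sub-sort}

A \emph{binding signature} \cite[\S5]{GP} assigns a sort to each varsort. It also
gives each $\delta$ a result sort, an index set, which we assume small, and a
sort for each input. The sort of an abstraction input is a pair of a varsort and
a sort. There are three sorting rules:
\begin{itemize}
\item $x$ has the sort assigned to its varsort;
\item $\delta(E_i)_{i\in I}$ has the result sort of $\delta$, if $I$ and the sorts
of the $E_i$ are as prescribed;
\item $\ab{x}X$ has as its sort the pair formed by the varsort of $x$ and the sort
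of $X$, if this pair occurs in the signature.
\end{itemize}
A substitution $m[t/y]$ is well sorted if $m$ has a sort and $t$ has the sort of
$y$. A \emph{sorted FS model} has the operators of an FS model together with
sorting predicates. Its constructors obey the three rules, and well-sorted
substitutions preserve sorts. We require the FS laws only for well-sorted
instances.

\begin{thm}\label{th-sort}
Over a binding signature with small index sets, the well-sorted terms and
abstractions form the initial sorted FS model. That is, for each sorted FS model,
exactly one map defined on them commutes with the constructors. This map
preserves sorts and freshness, and commutes with well-sorted substitutions.
\end{thm}

\begin{proof}
An expression has at most one sort, and the sorting rules see only the varsorts
of variables. So $\approx$ preserves sorts, and sorting passes to classes. A
well-sorted graft preserves sorts by structural induction, and hence so does a
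well-sorted substitution. Thus terms form a sorted FS model.

In any sorted FS model, $h$ preserves sorts by structural induction. On
well-sorted expressions and grafts, the proofs of Prop.~\ref{p-eval}(1) and (2)
use only well-sorted instances of the laws. So does the calculation in (3) for a
well-sorted clean renaming. Now relate $E$ and $E'$ if neither has a sort, or if
both have the same sort and $h(E)=h(E')$. This is a congruence containing the
clean renamings, so it contains $\approx$. The proof of Theorem~\ref{th-main}(2)
then applies unchanged to well-sorted classes. \qed
\end{proof}

\section{Discussion and Related Work}\label{sec-rel}

The three theorems above are due to Gheri and Popescu \cite{GP,GPjournal}, who
build on \cite{PG}. Related recursion principles were given by Gordon and Melham
\cite{GM}, Norrish \cite{Norrish} and Pitts \cite{PittsAlpha}. Our contribution
is the proof. Unlike the original \cite{AFP}, it has not been machine-checked,
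and we have not tried to replace the rest of that library.

\medskip\noindent
{\bf Earlier Proofs of Initiality}\ \
The most direct written argument that we know for a theorem of this kind is
Popescu's, for the closely related renaming-based recursor on $\lambda$-terms
\cite[Theorem~8]{Rensets}. It starts from terms already equipped with
capture-avoiding renaming, and defines the graph of the desired map inductively.
It then proves functionality, preservation of freshness and preservation of
renaming simultaneously, with an induction hypothesis that covers all renamed
versions of a body. Recursors can also be compared with and obtained from one
another \cite{Epi}, but one of them still has to be proved.

In our proof the three corresponding properties are the three parts of
Prop.~\ref{p-eval}, and each is finished before the next begins. No fresh
variable is chosen in that proposition, and its induction hypotheses concern
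only immediate subexpressions. All the renaming needed for initiality is done in
Prop.~\ref{p-clean}, away from the model. We need no lemma about composing
substitutions or about their interaction with swapping. Transitivity of $\al$
and its compatibility with substitution, which \cite{GP} establishes before
turning to recursion, are read off from one instance of evaluation.

\medskip\noindent
{\bf Restricted Renaming and Grafting}\ \
The ingredients are classical. Evaluating raw syntax and descending to the
quotient is the standard strategy and, as far as we know, also that of
\cite{AFP}. The safety condition is the side condition in Church's rule of
$\beta$-conversion \cite{Church}. Prop.~\ref{p-clean}(1) is the fact behind
Barendregt's variable convention \cite{Barendregt}, and Krivine \cite{Krivine}
defines substitution on classes by grafting into a suitable representative.
Copello, Szasz and Tasistro \cite{CST} define an alpha-compatible iterator by
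first passing to such a representative. Vestergaard and Brotherston \cite{VB}
generate alpha-equivalence from renamings to entirely new variables, and Crole
\cite{Crole} compares several definitions of it. The use of invariance under
swapping comes from Gabbay and Pitts \cite{GabbayPitts}. What we add is the
observation that, when neither the old name nor the new one is bound in the
body, the FS laws validate the renaming by structural induction alone, and that
this yields the whole theorem.

\medskip\noindent
{\bf Nameless Syntax}\ \
Linked trees are Bourbaki's assemblies with links \cite{Bourbaki}, or
equivalently the locally closed terms of the locally nameless representation
\cite{deBruijn}. Gordon and Melham \cite{GM} use nameless terms to build a model
of their axioms. For finitary binding signatures, Pitts
\cite[Theorems~5.5 and~5.7]{PittsWSLN} proves that translation to locally
nameless terms identifies exactly the alpha-equivalent terms and respects
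substitution. We claim no novelty for these facts. Here, invariance of the
translation under alpha and its compatibility with substitution need no
inductions of their own, since linked trees are just one more FS model.

\end{document}
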